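# A Fixed-Comparator Proof of Anytime Last-Iterate Convergence for Regularized Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the anytime last-iterate rates of Ito, Tsuchiya, Ariu and Abe (2026) for stochastic smooth monotone variational inequalities. In expected squared gap, these are $O(t^{-2/5})$ for the *regularized gradient (RG)* method and $O(\sigma^{4/5}t^{-2/5}+t^{-1})$ for the *regularized optimistic gradient (ROG)* method. The algorithms, schedules, assumptions and dependence on problem parameters are unchanged. The original proof follows a moving regularized solution and solves the resulting recursions by induction, one noise regime at a time. We instead compare all iterates with one fixed point. A single one-step inequality and a geometric series then give both rates, with no estimate on the regularization path and no distinction between regimes.

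## 1. Introduction

A variational inequality (VI) asks for a point $x^*$ of a convex set $\mathcal X$ at which an operator $V$ satisfies $\langle V(x^*),x-x^*\rangle\ge0$ for every $x\in\mathcal X$. Monotone VIs include convex minimization, convex-concave saddle-point problems and equilibrium problems in monotone games (Facchinei & Pang, 2003).

In *learning in games*, each round supplies one noisy evaluation of $V$ at the strategy profile being played, and the number of rounds is usually unknown. One therefore wants an *anytime last-iterate* guarantee: a bound on the current profile that is valid in every round. Ito et al. (2026) proved such guarantees for two methods that shrink the iterate toward the origin. Their main theorem states that ROG satisfies

$$
\mathbf E[\mathrm{Gap}(x_t)^2]=O\big(\sigma^{4/5}t^{-2/5}+t^{-1}\big)\qquad\text{for all }t,
$$

where $\sigma^2$ bounds the noise variance. Its companion gives $O(t^{-2/5})$ for RG.

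**Contributions.** We prove both theorems in full, with explicit constants, by one self-contained argument. They appear below under their original numbers, Theorems 5.1 and 6.1. The contribution is the proof, and Table 1 lists the steps that it removes.

*Table 1.* Ingredients of the two proofs. Numbers in the middle column refer to Ito et al. (2026).

| Ingredient | Ito et al. (2026) | This paper |
|---|---|---|
| Comparator | A new point in each round | One point |
| Speed of the regularization path | Lemmas 4.1 and B.1 | Not needed |
| Passing from one comparator to the next | Within Lemmas 5.2 and 6.2 | Not needed |
| One-step inequality | Derived for each method | Derived once |
| Solving the recursion | Three inductions | One geometric series |
| Joining the two noise regimes | Case analysis in Appendix D.2 | Not needed |
| From distance to gap | Lemma 4.2 | Same argument |

The parallel analysis of Zheng et al. (2026) for constrained problems also follows a moving solution. Kim & Alacaoglu (2026) follow a noiseless copy of the algorithm and obtain a better exponent for RG under a different schedule. Their rate does not improve as $\sigma\to0$, so it does not contain the ROG theorem. Appendix A discusses these works and the origins of the ideas that we use.

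**Analysis overview.** Round $t$ of either method is a step for the operator $V(x)+(\gamma_t/\eta_t)x$, where $\gamma_t$ is the shrinkage and $\eta_t$ is the step size. To bound the error in round $T$, we measure all earlier iterates against the regularized solution $z$ *of round $T$*. Only the analysis depends on $T$, so the guarantee remains anytime.

Round $T-k$ uses the wrong regularization weight for $z$, but its relative error is only $O(k/T)$. Completing a square shows that this costs $O(\gamma_Tk^2/T^2)$. The shrinkage discounts that cost by $(1-\gamma_T)^k$, so the total is of order

$$
\sum_{k\ge0}(1-\gamma_T)^k\,\frac{\gamma_Tk^2}{T^2}\le\frac{2}{(T\gamma_T)^2}.
$$

For both schedules, $(T\gamma_T)^{-2}$ is exactly the claimed rate. The noise and the regularization bias contribute terms of the same order.

## 2. Notation and Problem Setup

The set $\mathcal X\subseteq\mathbb R^d$ is compact and convex, contains $0$, and has Euclidean diameter $D$. We write $\Pi_{\mathcal X}$ for the projection onto it. The operator $V:\mathcal X\to\mathbb R^d$ satisfies

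$$
\langle V(x)-V(y),x-y\rangle\ge0,\qquad\|V(x)-V(y)\|\le L\|x-y\|
$$

for all $x,y\in\mathcal X$. Put $U=\max_{x\in\mathcal X}\|V(x)\|$ and $M=U+LD$.

After playing $x_t$, the algorithm observes $\hat g_t$ with

$$
\mathbf E[\hat g_t\mid x_t]=V(x_t),\qquad
\mathbf E[\|\hat g_t\|^2\mid x_t]\le G^2,\qquad
\mathbf E[\|\hat g_t-V(x_t)\|^2\mid x_t]\le\sigma^2.
$$

Here $D,L,G>0$ and $\sigma\ge0$. We read $1/\sigma$ as $+\infty$ when $\sigma=0$. Accuracy is measured by

$$
\mathrm{Gap}(x)=\max_{u\in\mathcal X}\langle V(x),x-u\rangle\in[0,UD].
$$

## 3. Algorithms

Both methods use a deterministic schedule $\gamma_t\in(0,1]$, $\eta_t>0$.

### 3.1. The RG Method

Starting from $x_1=0$, RG iterates

$$
x_{t+1}=\Pi_{\mathcal X}\big((1-\gamma_t)x_t-\eta_t\hat g_t\big).\tag{1}
$$

### 3.2. The ROG Method

Starting from $x_1=y_1=0$, ROG iterates

$$
y_{t+1}=\Pi_{\mathcal X}\big((1-\gamma_t)y_t-\eta_t\hat g_t\big),\qquad
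x_{t+1}=\Pi_{\mathcal X}\big((1-\gamma_{t+1})y_{t+1}-\eta_{t+1}\hat g_t\big).\tag{2}
$$

**A common form.** Both methods can be written with a *hint* $m_t$, in the manner of Rakhlin & Sridharan (2013). Set $y_1=0$ and

$$
x_t=\Pi_{\mathcal X}\big((1-\gamma_t)y_t-\eta_tm_t\big),\qquad
y_{t+1}=\Pi_{\mathcal X}\big((1-\gamma_t)y_t-\eta_t\hat g_t\big).\tag{3}
$$

ROG is the choice $m_t=\hat g_{t-1}$, with $\hat g_0=0$. RG is the choice $m_t=-(\gamma_t/\eta_t)y_t$, which makes $x_t=y_t$.

## 4. Analysis Framework

### 4.1. A Single Regularized Solution

Fix the round $T\ge1$ in which the gap is to be bounded, and let $\omega=\gamma_T/\eta_T$. By Brouwer's theorem, the continuous map $x\mapsto\Pi_{\mathcal X}(x-V(x)-\omega x)$ has a fixed point $z\in\mathcal X$. This point is deterministic, and for every $x\in\mathcal X$,

$$
\langle V(x),x-z\rangle\ \ge\ \langle V(z),x-z\rangle\ \ge\ -\omega\langle z,x-z\rangle.\tag{4}
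$$

The first inequality is monotonicity, and the second is the optimality condition of the projection.

With the convention $x_0=0$, define

$$
a_t=\mathbf E\Big[\|y_t-z\|^2+\tfrac12\|x_{t-1}-y_t\|^2\Big],\qquad
b_t=\frac{D^2(\gamma_t-\omega\eta_t)^2}{\gamma_t}.
$$

The quantity $a_t\in[0,\frac32D^2]$ is the ROG potential of Ito et al. (2026), with $z$ in place of their moving comparator. The quantity $b_t$ will be the cost of using $z$ in round $t$.

### 4.2. Key Lemmas

**Lemma 4.1** (One step against a fixed point). *The iterates (3) satisfy, for every $t\ge1$,*

$$
a_{t+1}\le(1-\gamma_t)\,\mathbf E\big[\|y_t-z\|^2-\|x_t-y_t\|^2\big]+b_t+2\eta_t^2\,\mathbf E\|\hat g_t-m_t\|^2.
$$

*Proof.* Write $x,y,y^+$ for $x_t,y_t,y_{t+1}$, and let $\Delta=\|y-z\|^2-\|x-y\|^2$. For $p=\Pi_{\mathcal X}(y-v)$ and $u\in\mathcal X$, the optimality condition $\langle y-v-p,u-p\rangle\le0$ can be written as

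$$
2\langle v,p-u\rangle\le\|y-u\|^2-\|y-p\|^2-\|p-u\|^2.
$$

The first two lines below apply this to the projections in (3), and the third is Young's inequality:

$$
\begin{aligned}
2\langle\eta_t\hat g_t+\gamma_ty,\ y^+-z\rangle&\le\|y-z\|^2-\|y-y^+\|^2-\|y^+-z\|^2,\\
2\langle\eta_tm_t+\gamma_ty,\ x-y^+\rangle&\le\|y-y^+\|^2-\|y-x\|^2-\|x-y^+\|^2,\\
2\eta_t\langle\hat g_t-m_t,\ x-y^+\rangle&\le2\eta_t^2\|\hat g_t-m_t\|^2+\tfrac12\|x-y^+\|^2.
\end{aligned}
$$

The left-hand sides add up to $2\langle\eta_t\hat g_t+\gamma_ty,x-z\rangle$. Since $z$ is deterministic and $\hat g_t$ is unbiased, taking expectations gives

$$
a_{t+1}+2\,\mathbf E\langle\eta_tV(x)+\gamma_ty,\ x-z\rangle\le\mathbf E\Delta+2\eta_t^2\,\mathbf E\|\hat g_t-m_t\|^2.\tag{5}
$$

By (4),

$$
\begin{aligned}
2\langle\eta_tV(x)+\gamma_ty,\ x-z\rangle
&\ge2\gamma_t\langle y-z,x-z\rangle+2(\gamma_t-\omega\eta_t)\langle z,x-z\rangle\\
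&=\gamma_t\Delta+\gamma_t\|x-z\|^2+2(\gamma_t-\omega\eta_t)\langle z,x-z\rangle\\
&\ge\gamma_t\Delta-b_t,
\end{aligned}\tag{6}
$$

where the last step completes the square in $x-z$ and uses $\|z\|\le D$. Substituting (6) into (5) proves the lemma. $\square$

Call a schedule *regular* if $\gamma_t$ and $\eta_t$ are nonincreasing while $t\gamma_t$ and $t\eta_t$ are nondecreasing. These conditions hold for power laws $ct^{-p}$ with $0\le p\le1$ and are preserved by taking minima. In particular, the schedules of Theorems 5.1 and 6.1 are regular.

**Lemma 4.2** (Summation). *Suppose that the schedule is regular and that, for some $\nu\ge0$,*

$$
a_{t+1}\le(1-\gamma_t)a_t+b_t+\nu\eta_t^2\qquad\text{for }T/2\le t\le T.\tag{7}
$$

*Then*

$$
a_{T+1}\le\frac{14D^2}{(T\gamma_T)^2}+\frac{4\nu\eta_T^2}{\gamma_T}.
$$

*Proof.* Write $\gamma=\gamma_T$ and $\eta=\eta_T$, and let $t=T-k$ with $0\le k\le T/2$. By regularity, both $\gamma_t/\gamma$ and $\eta_t/\eta$ lie between $1$ and $T/t\le1+2k/T$. Hence

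$$
\gamma_t\ge\gamma,\qquad\eta_t\le2\eta,\qquad
b_t=\frac{D^2\gamma^2}{\gamma_t}\Big(\frac{\gamma_t}{\gamma}-\frac{\eta_t}{\eta}\Big)^2\le\frac{4D^2\gamma k^2}{T^2}.
$$

There are more than $T/2$ such rounds. Unrolling (7) over them, starting from $a_{\lceil T/2\rceil}\le\frac32D^2$, gives

$$
a_{T+1}\le\tfrac32D^2e^{-\gamma T/2}+\sum_{k\ge0}(1-\gamma)^k\Big(\frac{4D^2\gamma k^2}{T^2}+4\nu\eta^2\Big)
\le\frac{6D^2}{(T\gamma)^2}+\frac{8D^2}{(T\gamma)^2}+\frac{4\nu\eta^2}{\gamma}.
$$

Here we used $e^{-s}\le s^{-2}$ for $s>0$, and $\sum_{k\ge0}k^2(1-\gamma)^k=(1-\gamma)(2-\gamma)/\gamma^3\le2/\gamma^3$. $\square$

The last lemma converts distance into gap. Its argument is that of Ito et al. (2026, Lemma 4.2).

**Lemma 4.3** (From distance to gap). *We have $\mathbf E[\mathrm{Gap}(x_T)^2]\le6M^2a_{T+1}+2D^4\omega^2$.*

*Proof.* For any $u\in\mathcal X$,

$$
\begin{aligned}
\langle V(x_T),x_T-u\rangle&=\langle V(x_T),x_T-z\rangle+\langle V(x_T)-V(z),z-u\rangle+\langle V(z),z-u\rangle\\
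&\le M\|x_T-z\|+\omega D^2,
\end{aligned}
$$

where (4) bounds the third term. Maximize over $u$, square, and take expectations, using $\|x_T-z\|^2\le3\|y_{T+1}-z\|^2+\frac32\|x_T-y_{T+1}\|^2$. $\square$

*Remark 4.4* (Why the comparator can stay fixed). The decisive term is $\gamma_t\|x-z\|^2$ in (6). Its counterpart is discarded in the original proof, between equations (90) and (91). Keeping it absorbs the mismatch between the regularization weights of rounds $t$ and $T$. We therefore compare two scalars where the original proof compares the solutions of two VIs, and the contraction factor $1-\gamma_t$ stays intact.

## 5. Analysis of the RG Method

**Theorem 5.1.** *Run (1) with $\gamma_t=t^{-4/5}$ and $\eta_t=\frac DGt^{-3/5}$. Then, for every $T\ge1$,*

$$
\mathbf E[\mathrm{Gap}(x_T)^2]\le276\,D^2(U+G+LD)^2\,T^{-2/5}.
$$

*Proof.* Since $D\gamma_t\le G\eta_t$, the RG hint satisfies

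$$
2\eta_t^2\,\mathbf E\|\hat g_t-m_t\|^2=2\,\mathbf E\|\eta_t\hat g_t+\gamma_ty_t\|^2\le4G^2\eta_t^2+4D^2\gamma_t^2\le8G^2\eta_t^2.
$$

Thus Lemma 4.1 gives (7) with $\nu=8G^2$, and Lemma 4.2 gives $a_{T+1}\le(14+32)D^2T^{-2/5}$. As $\omega=\frac GDT^{-1/5}$, Lemma 4.3 bounds the expected squared gap by $D^2(276M^2+2G^2)T^{-2/5}$. $\square$

## 6. Analysis of the ROG Method

**Theorem 6.1.** *Run (2) with*

$$
\gamma_t=\min\Big\{\frac1{\sqrt t},\Big(\frac{DL}{\sigma t^2}\Big)^{2/5}\Big\},\qquad
\eta_t=\frac16\min\Big\{\frac1L,\Big(\frac{D^4}{L\sigma^4t^3}\Big)^{1/5}\Big\}.
$$

*Then, for every $T\ge1$,*

$$
\mathbf E[\mathrm{Gap}(x_T)^2]\le168\,D^2(U+LD)^2\max\Big\{T^{-1},\Big(\frac{\sigma}{LD}\Big)^{4/5}T^{-2/5}\Big\}.
$$

The schedule changes its formula at $t=(LD/\sigma)^{4/3}$. This time plays no role in the proof, because the bound of Lemma 4.2 involves only $\gamma_T$ and $\eta_T$.

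*Proof.* For $T\le7$ the claim follows from $\mathrm{Gap}\le UD$. Let $T\ge8$ and $T/2\le t\le T$, so that $t\ge4$ and $\gamma_t\le\frac12$.

Split $\hat g_t-\hat g_{t-1}$ into four successive differences along the chain $\hat g_t,\ V(x_t),\ V(y_t),\ V(x_{t-1}),\ \hat g_{t-1}$. The variance bound and Lipschitz continuity give

$$
2\eta_t^2\,\mathbf E\|\hat g_t-\hat g_{t-1}\|^2\le16\sigma^2\eta_t^2+8L^2\eta_t^2\,\mathbf E\big[\|x_t-y_t\|^2+\|x_{t-1}-y_t\|^2\big].
$$

Insert this into Lemma 4.1, and note that $8L^2\eta_t^2\le\frac29\le\frac12(1-\gamma_t)$. The term $\|x_t-y_t\|^2$ then has a negative total coefficient and can be dropped. The remaining two squared distances contribute at most $(1-\gamma_t)a_t$. Hence (7) holds with $\nu=16\sigma^2$.

It remains to substitute the parameters. Let $\rho=\max\{T^{-1/2},(\sigma/(LD))^{2/5}T^{-1/5}\}$, so that $\rho^2$ is the maximum in the theorem. Directly from the definitions,

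$$
\gamma_T=\frac1{T\rho},\qquad\eta_T=\frac1{6LT\rho^2},\qquad\omega=6L\rho,\qquad\sigma^2\le L^2D^2T\rho^5.
$$

Lemma 4.2 gives

$$
a_{T+1}\le14D^2\rho^2+\frac{64\sigma^2}{36L^2T\rho^3}\le16D^2\rho^2.
$$

By Lemma 4.3 and $LD\le M$,

$$
\mathbf E[\mathrm{Gap}(x_T)^2]\le96M^2D^2\rho^2+72L^2D^4\rho^2\le168M^2D^2\rho^2.\qquad\square
$$

*Remark 6.2* (Other schedules). The derivation of (7) used only $t\ge2$, $\gamma_t\le\frac12$ and $\eta_t\le\frac1{6L}$. For any regular schedule and any $T$ such that these conditions hold throughout $T/2\le t\le T$, ROG therefore satisfies

$$
\mathbf E[\mathrm{Gap}(x_T)^2]\le\frac{84M^2D^2}{(T\gamma_T)^2}+\frac{384M^2\sigma^2\eta_T^2}{\gamma_T}+\frac{2D^4\gamma_T^2}{\eta_T^2}.\tag{8}
$$

The three terms account for the changing schedule, the noise and the regularization bias.

## 7. Discussion and Future Work

**Scope.** The fixed-horizon and strongly monotone results of Ito et al. (2026) already have a stationary comparator, and we have not revisited them. Our argument shows that the anytime theorems can be proved in the same way, at the price of the single term $b_t$.

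**Weaker shrinkage.** The first term of (8) tends to zero only if $T\gamma_T\to\infty$. Our proof thus does not reach schedules with $\gamma_t=\Theta(1/t)$. For those schedules, Cai & Zheng (2023) obtain squared gap $O(t^{-2})$ without noise, and Kim & Alacaoglu (2026) obtain expected gap $O(t^{-1/4})$ with noise. It would be interesting to know whether a fixed comparator can also give these rates.

## A. Related Work

**Following the regularization path.** Bounding the distance between successive regularized solutions is the usual way to analyze iterative Tikhonov methods under noise (Koshal et al., 2013; Cai et al., 2023). Ito et al. (2026) sharpened this approach to obtain the two theorems proved here. Zheng et al. (2026) use it to obtain an anytime $O(t^{-1/5})$ rate for the restricted primal–dual gap of perturbed extragradient and optimistic methods. For deterministic unconstrained problems, Chen (2026) treats several anchored methods through a common recurrence with a round-to-round drift term.

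**Following a noiseless trajectory.** Sohrabi et al. (2026) compare the stochastic iterates with a deterministic reference sequence in the unconstrained case. Kim & Alacaoglu (2026) extend this approach to constrained problems, building on Cai & Zheng (2026). They bound the reference sequence, its increments and its distance from the stochastic iterates. For fixed $\sigma>0$, their $O(t^{-1/4})$ expected gap is asymptotically better than the $O(t^{-1/5})$ implied by Theorems 5.1 and 6.1, and they allow unbounded domains. For $\sigma=0$, Theorem 6.1 gives the faster gap bound $O(t^{-1/2})$.

**Sources of our argument.** The algorithms, the schedules, the form of the potential and Lemma 4.3 come from Ito et al. (2026). Adding two projection inequalities and absorbing the gradient difference is the standard treatment of optimistic steps (Popov, 1980; Rakhlin & Sridharan, 2013; Hsieh et al., 2019), which they also follow. Holding a regularized solution fixed over a block of iterations goes back to the asymptotic convergence proofs of Halpern (1967) and Bruck (1974) for deterministic schemes; Körnlein (2016) gives a quantitative version of the latter. What we add is the choice of one comparator at the round being evaluated, together with the quadratic mismatch bound (6) and its summation in Lemma 4.2. These recover the anytime stochastic rates with no logarithmic loss, uniformly in the noise level.
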